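\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\ensuremath{\mathbb{P}^{n}}}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\begin{frontmatter}

\title{The Uniform-Dividend Value Beyond Intersection-Closed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\v{C}ern\'{y} proved that on an intersection-closed system of known coalitions, the \emph{uniform-dividend value} (UD-value) of an incomplete game is the expected Shapley value over its positive extensions, whenever these exist. We extend this theorem to all set systems containing the empty and the grand coalition. The UD-values form the translate of an explicit linear space by the expected Shapley value, and this space is spanned by the deviations of the expected Shapley value from additivity. We obtain a necessary and sufficient condition for the original identity to hold.

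For $n$ players, the condition is met by $2^{(1-o(1))2^n}$ set systems, whereas only $2^{O(2^n/\sqrt n)}$ systems are intersection-closed. Nevertheless, the proportion of systems that meet it tends to zero at a doubly exponential rate. This refutes the prediction, drawn from experiments, that the UD-value is unique on most set systems when $n$ is large. An approximate identity does hold on almost all set systems: every UD-value given by nonnegative dividends lies within $\ell_1$-distance $O(\sqrt{\log n/n})\,v(N)$ of the expected Shapley value.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A cooperative game $w$ on a set $N$ of $n$ players can be described by the \emph{surpluses}, or dividends, $d_w(S)$ of its coalitions. The \emph{Shapley value}~\cite{Shapley} gives each member of a coalition the same part of its surplus, so that player $i$ obtains
\[
\phi_i(w)=\sum_{S\subseteq N:\ i\in S}\frac{d_w(S)}{|S|}.
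\]
Often the values are available only on a family $\K$ of coalitions. Throughout the paper, we assume that $\K$ contains $\emptyset$ and $N$. In games with restricted cooperation, the other coalitions cannot form~\cite{Myerson,Calvo,Beal}. In \emph{incomplete games}, they can form but their values are unknown~\cite{Masuya}. It is then natural to consider the \emph{positive extensions}, that is, the complete games with nonnegative surpluses that agree with the data. Their existence and extreme points are studied in~\cite{CBHH,Revisited}, and averaging over a class of extensions is used to define a value in~\cite{Bok}.

The work closest to ours is that of \v{C}ern\'{y}~\cite{Cerny}. He calls two coalitions \emph{indistinguishable} if they lie in the same known coalitions, and he defines the \emph{UD-value} by giving such coalitions equal surpluses. His main result~\cite[Theorem~3]{Cerny} concerns intersection-closed $\K$, where the UD-value is unique. It says that if a positive extension exists, the UD-value is the expected Shapley value of a uniformly random one. Outside this class, he found $15$ systems with a unique UD-value for $n=4$, and his samples put the share of such systems at about $23\%$ for $n=5$ and $72\%$ for $n=6$. He concluded that they eventually form a majority and asked when exactly uniqueness occurs.

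A small example shows what can happen without closure under intersection. Let $N=\{1,2,3\}$, and let the known values be
\begin{itemize}
\item $v(\{1,2\})=v(\{2,3\})=1$,
\item $v(\{1,2,3\})=2$.
\end{itemize}
If $\{2\}$ has surplus $x$, the indistinguishable coalitions $\{1\}$ and $\{1,2\}$ share $1-x$, and so do $\{3\}$ and $\{2,3\}$, while $\{1,3\}$ and $N$ share $x$. Equal sharing gives player $2$ the payoff $\frac12+\frac23x$, so the UD-value is not unique. In a uniformly random positive extension, $x$ has density proportional to $x(1-x)^2$ on $[0,1]$ and mean $\frac25$, so player $2$ expects $\frac{23}{30}$. However, $v$ is the sum of the restrictions of the unanimity games of $\{1,2\}$ and $\{2,3\}$, and in each of these player $2$ expects $\frac14$. Thus the expected Shapley value is not additive.

We show that these two failures always occur together. Section~\ref{sec:ud} describes the UD-values on any set system by means of vectors $a(S)$, which are given by a M\"obius transform. Section~\ref{sec:char} contains the extension of \v{C}ern\'{y}'s theorem. For a game with a positive extension, the UD-values are exactly the expected Shapley value plus the linear combinations of the vectors $a(S)$, $S\notin\K$. The original identity therefore holds if and only if these vectors are zero. On every other system, no additive rule coincides with the expected Shapley value.

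In Section~\ref{sec:comparison}, we measure how much this adds to the intersection-closed case. We construct $2^{(1-o(1))2^n}$ systems on which the identity holds, which is best possible up to the $o(1)$ term. In fact, any set system can be turned into one of them by adding or removing $o(2^n)$ coalitions. We then prove that for large $n$, the share of systems with a unique UD-value is at most $2^{-(3/2)^n/n^5}$, so the predicted majority does not arise. Finally, we show that on almost every system, the identity holds up to an error $O(\sqrt{\log n/n})\,v(N)$ for the UD-values given by nonnegative surpluses.

\section{UD-value}\label{sec:ud}

A \emph{complete game} on $N=\{1,\dots,n\}$ is a function $w\colon2^N\to\R$ with $w(\emptyset)=0$. Its surpluses are determined by the equations $w(S)=\sum_{T\subseteq S}d_w(T)$, or equivalently
\[
d_w(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}w(S).
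\]
The game is \emph{positive} if all its surpluses are nonnegative, and $\Pn$ is the set of positive games. For $T\ne\emptyset$, the \emph{unanimity game} $u_T$ has surplus $1$ at $T$ and $0$ elsewhere. Let $h(T)\in\R^n$ have the entry $1/|T|$ on $T$ and $0$ outside $T$, with $h(\emptyset)=0$. Then $\phi(w)=\sum_Td_w(T)h(T)$.

\begin{definition}
A \emph{set system} is a family $\K\subseteq2^N$ with $\emptyset,N\in\K$. It is \emph{intersection-closed} if $S\cap T\in\K$ whenever $S,T\in\K$. An \emph{incomplete game} $(N,\K,v)$ consists of a set system and a function $v\colon\K\to\R$ with $v(\emptyset)=0$. An \emph{extension} of $v$ is a complete game $w$ with $w|_\K=v$.
\end{definition}

The \emph{closure} $c_\K(T)$ is the intersection of the members of $\K$ that contain $T$. The closures form the smallest intersection-closed system containing $\K$, which we denote by $\overline\K$. The systems $\K$ and $\overline\K$ have the same closure operator, and
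\begin{equation}\label{eq:closure}
T\subseteq S\iff c_\K(T)\subseteq S\qquad\text{for }S\in\overline\K .
\end{equation}
Thus the coalitions indistinguishable from $T$ form the \emph{class}
\[
\cC(T)=\{X\subseteq N\mid c_\K(X)=c_\K(T)\}.
\]
Its largest element is $c_\K(T)$, which is also its only member in $\overline\K$. Note that $\cC(\emptyset)=\{\emptyset\}$. We restate~\cite[Definition~2]{Cerny} so as to allow several values.

\begin{definition}
A complete game is \emph{uniform} if its surpluses are constant on each class. The set of \emph{UD-values} of $(N,\K,v)$ is
\[
UD^\K(v)=\{\phi(w)\mid w\text{ is a uniform extension of }v\}.
\]
\end{definition}

To describe this set, we average $h$ over the classes and apply M\"obius inversion.

\begin{definition}
For a set system $\K$ and $S,T\subseteq N$, let
\[
g_\K(T)=\frac1{|\cC(T)|}\sum_{X\in\cC(T)}h(X),\qquad
a_\K(S)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}g_\K(T).
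\]
A nonempty coalition $S$ is \emph{relevant} if $a_\K(S)\neq0$, and $\Rel(\K)$ is the family of relevant coalitions. Further,
\[
D(\K)=\spn\{a_\K(S)\mid S\notin\K\}\subseteq\R^n .
\]
\end{definition}

We omit the subscript $\K$ when the system is clear. The functions $g$ and $a$ depend only on the closure operator, so $\Rel(\K)=\Rel(\overline\K)$. By M\"obius inversion,
\begin{equation}\label{eq:inversion}
g(T)=\sum_{S\supseteq T}a(S).
\end{equation}
The first part of the next lemma is a standard fact about closure operators (see~\cite{Rota}), and the second comes from the proof of~\cite[Proposition~2]{Cerny}.

\begin{lemma}\label{lem:basic}
Let $\K$ be a set system.
\begin{enumerate}
\item If $S\notin\overline\K$, then $a(S)=0$.
\item Every incomplete game on $\overline\K$ has exactly one uniform extension.
\item Every uniform game $w$ satisfies $\phi(w)=\sum_{S\in\overline\K}w(S)a(S)$.
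\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, choose $j\in c(S)\setminus S$. Every $T\supseteq S$ satisfies $c(T)=c(T\cup\{j\})$, so the terms defining $a(S)$ cancel in pairs.

For the second part, \eqref{eq:closure} shows that a uniform game satisfies
\[
w(S)=\sum_{X\in\overline\K,\ X\subseteq S}|\cC(X)|\,d_w(X),\qquad S\in\overline\K .
\]
This is a triangular system with nonzero diagonal and one unknown for each class.

Finally, by~\eqref{eq:inversion}, every complete game satisfies
\begin{equation}\label{eq:dual}
\sum_{T\subseteq N}d_w(T)g(T)=\sum_{S\subseteq N}w(S)a(S).
\end{equation}
If $w$ is uniform, the left side equals $\sum_Td_w(T)h(T)=\phi(w)$. The third part now follows from the first.
\end{proof}

\begin{proposition}\label{prop:affine}
Every incomplete game $(N,\K,v)$ satisfies
\[
UD^\K(v)=\sum_{S\in\K}v(S)a(S)+D(\K).
\]
\end{proposition}

\begin{proof}
By part 2 of Lemma~\ref{lem:basic}, the values of a uniform extension on $\overline\K\setminus\K$ can be prescribed arbitrarily. Parts 1 and 3 then give the formula.
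\end{proof}

\section{Characterization of the UD-value}\label{sec:char}

We now relate the UD-values to the positive extensions.

\begin{definition}
A \emph{\Pn-extension} of $(N,\K,v)$ is an extension that is positive. The set of \Pn-extensions is denoted by $\Pn(v)$, and $v$ is \emph{\Pn-extendable} if this set is nonempty. In that case, the \emph{expected Shapley value} is
\[
E^\K(v)=\mathbb{E}_{w\sim\Pn(v)}[\phi(w)].
\]
\end{definition}

The surpluses of a \Pn-extension are nonnegative and sum to $v(N)$, so $\Pn(v)$ is a polytope. The expectation refers to its normalized Lebesgue measure, taken in its affine hull. The \Pn-extendable games on $\K$ form a convex cone, and $E^\K(\lambda v)=\lambda E^\K(v)$ for $\lambda\ge0$.

\begin{theorem}\label{thm:main}
Let $\K$ be any set system. Every \Pn-extendable game $(N,\K,v)$ satisfies
\begin{equation}\label{eq:main}
UD^\K(v)=E^\K(v)+D(\K).
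\end{equation}
Moreover, with $v$ and $v'$ ranging over the \Pn-extendable games on $\K$,
\begin{equation}\label{eq:defects}
D(\K)=\spn\left\{E^\K(v+v')-E^\K(v)-E^\K(v')\right\}.
\end{equation}
\end{theorem}

If $\K$ is intersection-closed, then $D(\K)=\{0\}$ by Lemma~\ref{lem:basic}, and~\eqref{eq:main} becomes \v{C}ern\'{y}'s theorem. His proof writes $\Pn(v)$ as a product of simplices. That description is not available in general, and we use two weaker facts in its place.

\begin{proposition}\label{prop:centroid}
Let $\K$ be a set system.
\begin{enumerate}
\item If $v$ is \Pn-extendable, the centroid of $\Pn(v)$ is a uniform \Pn-extension of $v$.
\item For every $T\ne\emptyset$, we have $E^\K(u_T|_\K)=g(T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Exchanging the surpluses of two indistinguishable coalitions is an invertible linear map that preserves positivity and all known values. It maps $\Pn(v)$ onto itself and therefore fixes its centroid. This proves the first part.

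Let $w$ be a \Pn-extension of $u_T|_\K$. Its surpluses are nonnegative and sum to $1$. Suppose that $d_w(X)>0$, and let $S\in\K$. If $T\subseteq S$, then $w(S)=1$, which forces $X\subseteq S$. Otherwise $w(S)=0$, which forces $X\not\subseteq S$. Hence $X\in\cC(T)$. By the first part, the centroid has surplus $1/|\cC(T)|$ on every member of $\cC(T)$. Since $\phi$ is linear, $E^\K(u_T|_\K)$ is the Shapley value of the centroid, which is $g(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:centroid} and linearity of $\phi$, we have $E^\K(v)\in UD^\K(v)$. Proposition~\ref{prop:affine} now gives~\eqref{eq:main}. It also shows that $E^\K$ agrees modulo $D(\K)$ with a linear map. So the right side of~\eqref{eq:defects}, which we call $D'$, is contained in $D(\K)$.

Conversely, $E^\K$ is positively homogeneous, and it is additive modulo $D'$. For a positive game $w$, we have $w|_\K=\sum_{T\neq\emptyset}d_w(T)\,u_T|_\K$ with nonnegative coefficients. Proposition~\ref{prop:centroid} and~\eqref{eq:dual} thus yield
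\begin{equation}\label{eq:mod}
E^\K(w|_\K)\equiv\sum_Td_w(T)g(T)=\sum_Sw(S)a(S)\pmod{D'}.
\end{equation}
Fix $S\notin\K$. Let $w$ have surplus $1$ on every nonempty coalition, and let $w'$ arise from $w$ by increasing the single value $w(S)$ by $1$. Each surplus changes by at most $1$, so $w'$ is positive. Since $w'|_\K=w|_\K$, subtracting the two instances of~\eqref{eq:mod} gives $a(S)\in D'$. Hence $D(\K)\subseteq D'$.
\end{proof}

We can now say exactly on which systems the identity of~\cite{Cerny} holds.

\begin{corollary}\label{cor:char}
For a set system $\K$, the following are equivalent.
\begin{enumerate}
\item $UD^\K(v)=\{E^\K(v)\}$ for every \Pn-extendable game $v$.
\item The UD-value is unique for some, or equivalently for every, game on $\K$.
\item $E^\K$ is additive on the \Pn-extendable games.
\item $\Rel(\K)\subseteq\K$.
\item $\Rel(\cL)\subseteq\K\subseteq\cL$ for some intersection-closed set system $\cL$.
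\end{enumerate}
In this case, $E^\K(v)=\sum_{S\in\K}v(S)a(S)$ for every \Pn-extendable $v$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:affine} and Theorem~\ref{thm:main}, each of the first four conditions says that $D(\K)=\{0\}$, and the final formula follows. Condition 4 implies condition 5 with $\cL=\overline\K$.

Assume condition 5. Let $T\ne\emptyset$ and $X=c_\K(T)$. The coalitions $T$ and $X$ lie in the same members of $\K$, and hence in the same members of $\Rel(\cL)$. So $g_\cL(T)=g_\cL(X)$ by~\eqref{eq:inversion}. The support of $g_\cL(T)$ is $c_\cL(T)$, the largest element of the class of $T$, and likewise for $X$. Moreover, $X\in\cL$ because $X$ is an intersection of members of $\cL$. Therefore $c_\cL(T)=c_\cL(X)=X$. The two systems have the same closure operator, and $\Rel(\K)=\Rel(\cL)\subseteq\K$.
\end{proof}

\begin{definition}
A set system is \emph{determining} if it satisfies the conditions of Corollary~\ref{cor:char}.
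\end{definition}

By condition 5, the determining systems are those obtained from an intersection-closed system by deleting some nonempty coalitions that are not relevant.

\begin{example}
Let $n=4$, and let $\cL$ consist of $N$ and all coalitions with at most two players. Then $g=h$ on $\cL$. By~\eqref{eq:inversion}, every pair $S$ has $a(S)=h(S)-h(N)\neq0$, while
\[
a(\{j\})=h(\{j\})-\sum_{k\ne j}h(\{j,k\})+2h(N)=0 .
\]
So any nonempty set of singletons may be deleted. This accounts for the $15$ exceptional systems found numerically in~\cite{Cerny}.
\end{example}

\section{Comparison with Intersection-Closed Systems}\label{sec:comparison}

There are $2^{2^n-2}$ set systems on $n$ players. Alekseev~\cite{Alekseev} proved that the number of intersection-closed families of subsets of $N$ is
\[
2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}=2^{O(2^n/\sqrt n)};
\]
see also~\cite{Pippenger}. In this section, we bound the number of determining systems from below and from above. We then show that an approximate identity holds on almost all systems. The letter $C$ denotes absolute constants.

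\subsection{Number of determining systems}

\begin{theorem}\label{thm:many}
For all sufficiently large $n$, there are an intersection-closed set system $\cL$ and a family $\cZ\subseteq\cL\setminus\{\emptyset,N\}$ with
\[
|\cZ|\ge\left(1-C\,\frac{\log\log n}{\log n}\right)2^n
\]
such that every $\K$ with $\cL\setminus\cZ\subseteq\K\subseteq\cL$ is determining. In particular, there are $2^{(1-o(1))2^n}$ determining systems, and every set system differs from a determining one in $o(2^n)$ coalitions.
\end{theorem}

We need a system $\cL$ that contains almost all coalitions and has very few relevant ones. To obtain the required cancellations, we use Owen's idea of integrating along the diagonal~\cite{Owen}. For an intersection-closed set system $\cL$ and a coalition $S$, define the polynomial
\[
F_S(x)=\sum_{T\supseteq S}\frac{(-1)^{|T\setminus S|}}{|\cC(T)|}\sum_{X\in\cC(T)}\ \prod_{i\in X}x_i .
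\]
The $i$-th partial derivative of $\prod_{j\in X}x_j$, integrated along the diagonal from $0$ to $1$, equals $h_i(X)$. Hence
\begin{equation}\label{eq:owen}
a_i(S)=\int_0^1\frac{\partial F_S}{\partial x_i}(t,\dots,t)\,dt .
\end{equation}
We call $S\in\cL$ \emph{vanishing} if $F_S(t,\dots,t)=0$ for all $t$. This is a condition on $F_S$ rather than on its derivatives, but in a product, two vanishing parts make the derivatives zero as well.

\begin{lemma}\label{lem:product}
Let $N$ be partitioned into blocks $M_j$, each carrying an intersection-closed set system $\cL_j$, and let
\[
\cL=\{S\subseteq N\mid S\cap M_j\in\cL_j\text{ for all }j\}.
\]
If $S\cap M_j$ is vanishing in $\cL_j$ for at least two indices $j$, then $a_\cL(S)=0$.
\end{lemma}

\begin{proof}
The system $\cL$ is intersection-closed, and its closures are computed block by block. So each class is a product of classes, and $F_S=\prod_jF_{S\cap M_j}$, where the $j$-th factor involves only the variables of $M_j$. A partial derivative affects one factor. Some other factor is zero on the diagonal, so the integrand in~\eqref{eq:owen} is zero.
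\end{proof}

The main step is to find blocks in which the vanishing coalitions greatly outnumber the missing ones.

\begin{proposition}\label{prop:block}
For every $m\ge2$, there is an intersection-closed set system on a set $M$ of $2m+13$ players that omits at most $2^{15}m^2$ coalitions and contains at least $m^2(m-1)$ vanishing coalitions other than $\emptyset$ and $M$.
\end{proposition}

\begin{proof}
We work with complements. Let $\cF$ be a union-closed family containing $\emptyset$ and its ground set $G$. For $R\subseteq G$, let $R^\circ$ be the largest member of $\cF$ contained in $R$. Let $q_R(y)$ be the average of $y^{|X|}$ over all $X\subseteq G$ with $X^\circ=R^\circ$, and put
\[
p^\cF_U(y)=\sum_{R\subseteq U}(-1)^{|R|}q_R(y).
\]
The complements of the members of $\cF$ form an intersection-closed set system with $c(G\setminus R)=G\setminus R^\circ$. In this system,
\[
F_{G\setminus U}(t,\dots,t)=(-1)^{|U|}\,t^{|G|}\,p^\cF_U(1/t).
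\]
So $G\setminus U$ is vanishing whenever $U\in\cF$ and $p^\cF_U=0$.

\emph{Four families on thirteen players.} Let $A=\{1,\dots,13\}$ and $W=\{1,2\}$. Define the following families of subsets of $A$:
\begin{itemize}
\item $\cF_0=\{\emptyset,A\}$;
\item $\cF_1$ contains all subsets except $\{1,2,3\}$ and the sets $\{k\}$, $\{1,k\}$, $\{2,k\}$ with $3\le k\le13$;
\item $\cF_2$ contains all subsets except $\{1\}$, $\{2\}$, $\{3\}$, $\{1,3\}$, $\{2,3\}$;
\item $\cF_3=2^A$.
\end{itemize}
If $R\notin\cF_1$, the members of $\cF_1$ inside $R$ are the subsets of $R\cap W$. If $R\notin\cF_2$, the only member of $\cF_2$ inside $R$ is $\emptyset$. In neither case is an omitted set a union of members, so all four families are union-closed. The same descriptions give the following values of $q_R$ for $R\subseteq W$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & R=\emptyset & R=\{1\},\{2\} & R=W\\ \hline
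\cF_1 & (1+11y)/12 & (y+11y^2)/12 & (y^2+y^3)/2\\
\cF_2 & (1+3y+2y^2)/6 & (1+3y+2y^2)/6 & y^2\\
\cF_3 & 1 & y & y^2
\end{array}
\]
In $\cF_0$, all four subsets of $W$ have the same $q_R$. Writing $p_k=p_W^{\cF_k}$, we get $p_0=0$, $p_3=(1-y)^2$, and
\[
p_1=\frac{1+9y-22y^2}{12}+\frac{y^2+y^3}{2},\qquad
p_2=y^2-\frac{1+3y+2y^2}{6}.
\]
Consequently,
\begin{equation}\label{eq:identity}
2p_1+p_2=y-2y^2+y^3=y\,p_3 .
\end{equation}

\emph{The block.} Let $M=A\cup B$, where $B$ is a set of $2m$ new players, split into two halves of size $m$. For $Q\subseteq B$, put
\[
\tau(Q)=\begin{cases}
0 & \text{if }|Q|\le1,\\
1 & \text{if $|Q|=2$ and $Q$ meets both halves},\\
2 & \text{if $|Q|=2$ and $Q$ lies in one half},\\
3 & \text{if }|Q|\ge3,
\end{cases}
\]
and let $\cF=\{R\cup Q\mid Q\subseteq B,\ R\in\cF_{\tau(Q)}\}$. This family contains $\emptyset$ and $M$. It omits only sets with $|Q|\le2$, of which there are $2^{13}(1+m+2m^2)\le2^{15}m^2$.

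If $Q'\subseteq Q$, then $\cF_{\tau(Q')}\subseteq\cF_{\tau(Q)}$. It follows that $\cF$ is union-closed. It also follows that $(R\cup Q)^\circ=R^\circ\cup Q$ for all $R\subseteq A$ and $Q\subseteq B$, where $R^\circ$ is taken in $\cF_{\tau(Q)}$. Hence $q_{R\cup Q}=y^{|Q|}q_R$, with $q_R$ taken in $\cF_{\tau(Q)}$, and
\[
p^\cF_{W\cup Q}=\sum_{Q'\subseteq Q}(-y)^{|Q'|}\,p_{\tau(Q')} .
\]
Let $Q$ be one of the $2m\binom m2=m^2(m-1)$ triples that meet both halves. Then $W\cup Q\in\cF\setminus\{\emptyset,M\}$. Two of the pairs in $Q$ meet both halves, and the third lies in one half. By~\eqref{eq:identity},
\[
p^\cF_{W\cup Q}=y^2(2p_1+p_2)-y^3p_3=0 .
\]
The complements of the members of $\cF$ form the required system.
\end{proof}

We now take enough blocks that a typical coalition has two vanishing parts, but few enough that it has no missing part. This balance resembles the tribes construction of Ben-Or and Linial~\cite{BenOr}.

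\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put
\[
m=\left\lfloor\tfrac13\log_2n\right\rfloor,\qquad
\alpha=\frac{m^2(m-1)}{2^{2m+13}},\qquad
r=\left\lceil\frac{\ln m}{\alpha}\right\rceil .
\]
Then $r=O(n^{2/3})$, so $2r(2m+13)<n$ for large $n$. Partition $N$ into $2r$ blocks carrying the system of Proposition~\ref{prop:block} and one further block carrying its full power set. Let $\cL$ be the product system of Lemma~\ref{lem:product}. In each of the $2r$ blocks, mark $m^2(m-1)$ vanishing coalitions other than $\emptyset$ and the block itself. Let $\cZ$ consist of those $S\in\cL$ that have a marked part in at least two blocks. Then $\emptyset,N\notin\cZ$, and no member of $\cZ$ is relevant by Lemma~\ref{lem:product}. By condition 5 of Corollary~\ref{cor:char}, every $\K$ between $\cL\setminus\cZ$ and $\cL$ is determining.

The parts of a uniformly random coalition $S$ are independent and uniform. Since $r\alpha\le1+\ln m$,
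\[
\Pr[S\notin\cL]\le2r\cdot\frac{2^{15}\alpha}{m-1}\le\frac{2^{16}(1+\ln m)}{m-1}.
\]
If $S$ has fewer than two marked parts, then it has none in the first $r$ blocks or none in the next $r$. This has probability at most $2(1-\alpha)^r\le2/m$. Hence $\Pr[S\notin\cZ]=O(\log m/m)$, which is the stated bound on $|\cZ|$.

We have found $2^{|\cZ|}$ determining systems. Any set system $\K$ agrees on $\cZ$ with one of them, namely $(\K\cap\cZ)\cup(\cL\setminus\cZ)$.
\end{proof}

\subsection{Proportion of determining systems}

Theorem~\ref{thm:many} counts on a logarithmic scale, so it does not settle whether a typical system is determining. The next result does.

\begin{theorem}\label{thm:few}
For all sufficiently large $n$, the proportion of determining systems among all set systems on $n$ players is at most $2^{-(3/2)^n/n^5}$.
\end{theorem}

The reason is that the closure of a random system contains nearly every coalition, and such a closure has exponentially many relevant coalitions. The summation over subcubes used to show this is a standard device in the study of null designs~\cite{FranklPach}.

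\begin{lemma}\label{lem:relevant}
If an intersection-closed set system $\cL$ omits exactly $d$ coalitions, then $|\Rel(\cL)|+2d\ge(3/2)^{n-1}$.
\end{lemma}

\begin{proof}
Each class has exactly one member in $\cL$. So at most $2d$ coalitions $T$ satisfy $|\cC(T)|>1$.

Consider the $3^{n-1}$ ordered partitions $N=H\cup I\cup J$ with $1\in H$, where $I$ and $J$ may be empty. By~\eqref{eq:inversion},
\[
\sum_{H\subseteq T\subseteq H\cup I}(-1)^{|T\setminus H|}g(T)=\sum_{H\subseteq S\subseteq H\cup J}a(S).
\]
Indeed, for $S\supseteq H$, the coefficient of $a(S)$ on the left is $\sum_{Y\subseteq S\cap I}(-1)^{|Y|}$, which is $1$ if $S\cap I=\emptyset$ and $0$ otherwise. If every $T$ on the left has $|\cC(T)|=1$, the first coordinate of the left side equals
\[
\sum_{Y\subseteq I}\frac{(-1)^{|Y|}}{|H|+|Y|}=\int_0^1t^{|H|-1}(1-t)^{|I|}\,dt>0 .
\]
Thus, for every partition, either the left sum involves some $T$ with $|\cC(T)|>1$, or the right sum involves a relevant $S$.

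A given $T$ occurs on the left for at most $2^{n-1}$ partitions, since the players of $T$ must lie in $H$ or $I$ and the others in $I$ or $J$. By symmetry, the same bound holds on the right. Hence $3^{n-1}\le2^{n-1}(2d+|\Rel(\cL)|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $\K$ contain each coalition other than $\emptyset$ and $N$ independently with probability $\frac12$. Put $\theta=(3/2)^{n-1}$ and $\lambda=\theta/(4n)$, and assume that $n$ is large.

First consider the event that $\K$ is determining and $\overline\K$ omits at most $\lambda$ coalitions. There are at most $2^{n\lambda}=2^{\theta/4}$ candidates $\cL$ for $\overline\K$. By Lemma~\ref{lem:relevant}, each has at least $\theta-2\lambda-1$ relevant coalitions other than $N$, and $\K$ must contain them all. The event therefore has probability at most
\[
2^{\theta/4}\cdot2^{-\theta+2\lambda+1}\le2^{-\theta/2}.
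\]

Next suppose that $\overline\K$ omits more than $\lambda$ coalitions. Only $2^{o(n)}$ coalitions $T$ have $|N\setminus T|<3\sqrt n$, so at least $\lambda/2$ omitted coalitions have $|N\setminus T|\ge3\sqrt n$. A Hamming ball of radius $4$ contains at most $n^4$ coalitions. We can thus choose greedily $k=\lceil\lambda/(2n^4)\rceil$ of these omitted coalitions, say $T_1,\dots,T_k$, at pairwise Hamming distance at least $5$. For each $l$, choose $j_l\in c_\K(T_l)\setminus T_l$.

A coalition that contains $T_l$ but not $j_l$ cannot belong to $\K$. In particular, $\K$ avoids all coalitions obtained from $T_l$ by adding two players from outside $T_l\cup\{j_l\}$. For each $l$, there are at least $(3\sqrt n-1)(3\sqrt n-2)/2\ge3n$ of them. They differ from $\emptyset$ and $N$, and by the distance condition, none arises from two indices $l$.

For a fixed sequence of pairs $(T_l,j_l)$ with $j_l\notin T_l$ and these size and distance properties, $\K$ avoids all these coalitions with probability at most $2^{-3nk}$. There are at most $(n2^n)^k\le2^{2nk}$ sequences. So the second event has probability at most $2^{-nk}\le2^{-\theta/(8n^4)}$. For large $n$, the two bounds add up to at most $2^{-(3/2)^n/n^5}$.
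\end{proof}

\subsection{Distance from the expected Shapley value}

If $\K$ is not determining, then $UD^\K(v)$ is unbounded by Proposition~\ref{prop:affine}. An approximate identity therefore requires a restriction on the surpluses, and we require them to be nonnegative. By Proposition~\ref{prop:centroid}, every \Pn-extendable game has a UD-value of this kind.

\begin{theorem}\label{thm:approx}
For all sufficiently large $n$, all but a proportion $e^{-n}$ of the set systems $\K$ have the following property. For every \Pn-extendable game $(N,\K,v)$ and every $w\in\Pn(v)$,
\[
\left\|\phi(w)-E^\K(v)\right\|_1\le C\sqrt{\frac{\log n}{n}}\;v(N).
\]
In particular, this bound holds for every UD-value given by nonnegative surpluses.
\end{theorem}

Estimating the Shapley value from reweighted samples is a familiar idea; see, e.g.,~\cite{Balkanski}. Here one sample has to serve all positive games at once, and it misses about half of the coalitions of size $n-1$, whose weights are large. We first spread these weights over smaller coalitions.

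\begin{proof}
Shapley's formula reads $\phi(w)=\sum_{S\ne\emptyset}w(S)b(S)$. Here, with $s=|S|$, the entry $b_i(S)$ is $1/(s\binom ns)$ for $i\in S$ and $-1/((n-s)\binom ns)$ for $i\notin S$. Thus $\|b(S)\|_1=2/\binom ns$ for $0<s<n$, and $h(T)=\sum_{S\supseteq T}b(S)$ for $T\ne\emptyset$.

Let $r=\lceil\log_2n\rceil$ and $\eta=\frac17\sqrt{r/n}$. Put $\gamma_k=(-1)^{k-r}\binom{k-1}{r-1}\eta^k$ for $k\ge r$, and $\gamma_k=0$ for $k<r$. The inclusion--exclusion formula for the occurrence of at least $r$ events~\cite[Chapter~IV]{Feller} gives, for a binomial variable $\Bin(m,\eta)$,
\[
\sum_k\binom mk\gamma_k=\Pr[\Bin(m,\eta)\ge r].
\]
For $S\ne\emptyset$, define
\[
\tilde b(S)=\mathbf 1_{s\notin\{1,n-1\}}\,b(S)+\gamma_{n-1-s}\sum_{j\notin S}b(N\setminus\{j\}).
\]
For $T\ne\emptyset$ and $m=n-|T|$, exchanging the order of summation yields
\[
h(T)-\sum_{S\supseteq T}\tilde b(S)=\mathbf 1_{|T|=1}\,b(T)+\Pr[\Bin(m-1,\eta)<r]\sum_{j\notin T}b(N\setminus\{j\}),
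\]
where the last term is absent if $m=0$. For $m\ge1$, we have
\[
m\eta\Pr[\Bin(m-1,\eta)<r]=\sum_{k=1}^rk\Pr[\Bin(m,\eta)=k]\le r .
\]
Therefore
\begin{equation}\label{eq:bias}
\Big\|h(T)-\sum_{S\supseteq T}\tilde b(S)\Big\|_1\le\frac2n+\frac{2r}{\eta n}=\frac2n+14\sqrt{\frac rn}.
\end{equation}

Next, let $V=\sum_{S\ne\emptyset,N}\|\tilde b(S)\|_1^2$. Then
\[
V\le8\sum_{s=2}^{n-2}\binom ns^{-1}+\frac8{n^2}\sum_{k\ge r}\binom n{k+1}(k+1)^2\gamma_k^2 .
\]
The first term is $O(n^{-2})$. For $k\ge r$, we have $(k+1)\binom n{k+1}\le n(en/r)^k$ and $(k+1)\gamma_k^2\le(8\eta^2)^k$. As $8e/49<\frac12$, the second term is at most $\frac8n\sum_{k\ge r}2^{-k}\le16/n^2$. Hence $V=O(n^{-2})$.

Now let $\K$ be uniformly random, and define the linear rule
\[
\Psi(v)=v(N)\tilde b(N)+2\sum_{S\in\K\setminus\{\emptyset,N\}}v(S)\tilde b(S).
\]
For $S\ne\emptyset,N$, put $\varepsilon_S=1$ if $S\in\K$ and $\varepsilon_S=-1$ otherwise. These signs are independent and uniform, and for $T\ne\emptyset$,
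\[
\xi_T:=\Psi(u_T|_\K)-\sum_{S\supseteq T}\tilde b(S)=\sum_{T\subseteq S\subsetneq N}\varepsilon_S\tilde b(S).
\]
Hoeffding's inequality~\cite{Hoeffding} states that $\Pr[\sum_S\varepsilon_Sz_S>t]\le e^{-t^2/(2V)}$ whenever $t>0$ and $\sum_Sz_S^2\le V$. For each $\sigma\in\{-1,1\}^n$, it gives
\[
\Pr\left[\langle\sigma,\xi_T\rangle>\sqrt{5nV}\right]\le e^{-5n/2}.
\]
There are at most $4^n$ pairs $(\sigma,T)$. So with probability at least $1-e^{-n}$, we have $\|\xi_T\|_1\le\sqrt{5nV}=O(n^{-1/2})$ for all $T\ne\emptyset$.

Fix such a system $\K$. By~\eqref{eq:bias}, $\|h(T)-\Psi(u_T|_\K)\|_1\le\rho$ for all $T\neq\emptyset$, where $\rho=O(\sqrt{\log n/n})$. Every $w\in\Pn(v)$ is a nonnegative combination of unanimity games with total weight $v(N)$, so $\|\phi(w)-\Psi(v)\|_1\le\rho\,v(N)$. Averaging over $w$ gives the same bound for $\|E^\K(v)-\Psi(v)\|_1$, and the triangle inequality completes the proof.
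\end{proof}

\section{Conclusions}

On any set system containing $\emptyset$ and $N$, the expected Shapley value of a \Pn-extendable game is one of its UD-values. It is the only one exactly when all relevant coalitions are known, and this is also exactly when the expected Shapley value is additive. The systems with this property far outnumber the intersection-closed ones, yet they form a vanishing share of all systems. On almost all systems, UD-values with nonnegative surpluses still approximate the expected Shapley value.

The three theorems of Section~\ref{sec:comparison} are asymptotic, and we have not optimized their constants. In particular, Theorem~\ref{thm:few} refutes the extrapolation in~\cite{Cerny} but makes no claim about the sample estimates for $n=5$ and $n=6$, which we have not recomputed. If $\pi_n$ denotes the proportion of determining systems, we have shown for large $n$ that
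\[
\frac{(3/2)^n}{n^5}\le\log_2\frac1{\pi_n}\le C\,2^n\,\frac{\log\log n}{\log n}.
\]
The true order of this quantity remains open, as does the best possible error term in Theorem~\ref{thm:approx}.

\end{document}
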